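\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}

\title{Sharp smoothness thresholds for the maximum principle in control of higher index Hessenberg differential algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} Li and Ye derived a maximum principle for differential algebraic equations (DAEs) with locally Lipschitz data. Their constraint qualification admits singular Jacobians but excludes equations that constrain the state alone. We determine how much smoothness such equations require. We consider semi-explicit DAEs of Hessenberg index $\nu\ge2$ whose dynamics, constraint and running cost are of class $C^{\nu-1,\alpha}$, with $C^1$ endpoint functions and a convex target set. The maximum principle, with a Stieltjes integral in the adjoint equation, holds at all bounded local minima if and only if $\alpha=1$. At local minima whose control has bounded variation and whose algebraic variable has one-sided limits, it always holds if and only if $\alpha>(\sqrt5-1)/2$ when $\nu=2$, and if and only if $\alpha>1/2$ when $\nu\ge3$. The counterexamples are global minima with continuous controls for problems with affine dynamics.

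\medskip
{\bf Key Words} Maximum principle, Differential algebraic equations, Higher index, H\"older continuity, Young integral, Counterexamples

\medskip
{\bf AMS subject classification: 49K15, 49K21, 34A09}

\section{Introduction.}

Many constrained processes on a time interval $[t_0,t_1]$ obey a semi-explicit differential algebraic equation (DAE) whose algebraic part involves only the state:
\[
{\rm seDAE}\qquad \dot x(t)=\phi(x(t),y(t),u(t)),\qquad 0=h(x(t)),
\]
where $\phi:\R^{n_x}\times\R^{n_y}\times\R^{n_u}\to\R^{n_x}$ and $h:\R^{n_x}\to\R^{n_y}$. The algebraic variable $y$ can be found only after the constraint has been differentiated. If this takes $\nu-1$ differentiations, the system has index $\nu$. The associated optimal control problem is
\begin{eqnarray*}
(P)\qquad\min&&J:=\int_{t_0}^{t_1}F(x(t),y(t),u(t))\,dt+f(x(t_0),x(t_1))\\
s.t.&&\dot x(t)=\phi(x(t),y(t),u(t)),\quad 0=h(x(t)),\quad u(t)\in U\quad a.e.,\\
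&&\psi(x(t_0),x(t_1))\in K.
\end{eqnarray*}
Throughout, $U$ is closed, $K$ is closed and convex, and all functions are at least $C^1$.

For DAEs of index one, maximum principles go back to de Pinho and Vinter \cite{dPV}. Clarke and de Pinho \cite{CdP} treated Lipschitz data. Li and Ye \cite{LY16,LY18} replaced the rank condition by calmness and the weak basic constraint qualification (WBCQ), with higher index systems as a main motivation. Their result \cite[Theorem 5.1]{LY18} involves no index reduction. It needs only locally Lipschitz data, and gives an explicit multiplier if $h$ is strictly differentiable. For a constraint $h(x)=0$, however, the WBCQ reduces to $\nabla h(x)=0$, so it does not cover the systems above.

The known necessary conditions for these systems \cite{RV,G,KM} rest on index reduction and use $\nu$ or more derivatives of $h$. One may also apply \cite{CdP,LY18} to the fully differentiated constraint. That constraint must be Lipschitz, which calls for $h\in C^{\nu-1,1}$. Recent work on mixed constraints \cite{DO,BC,MO} relaxes the rank condition in other ways. To our knowledge it was not known how much of this extra smoothness is needed.

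In this paper we answer this question for the local minima considered in \cite[Section 5]{LY18}. An admissible process is a triple $z=(x,y,u)$, with $x$ absolutely continuous and $y,u$ measurable, that satisfies the constraints of $(P)$. It is bounded if $y$ and $u$ are essentially bounded. Fix a measurable $R:[t_0,t_1]\to(0,+\infty]$ with $\inf R>0$. An admissible process $z_*$ is a local minimum of radius $R(\cdot)$ if, for some $\varepsilon_0>0$, it minimizes $J$ among admissible processes with
\[
\|x-x_*\|_\infty\le\varepsilon_0,\quad \|\dot x-\dot x_*\|_{L^1}\le\varepsilon_0,\quad |(y,u)(t)-(y_*,u_*)(t)|\le R(t)\ \ a.e.
\]

Let the system have Hessenberg index $\nu$ (Definition \ref{index}), and let $\phi,h,F$ be of class $C^{\nu-1,\alpha}$ with $0<\alpha\le1$. Theorem \ref{sharp} shows that the maximum principle of Definition \ref{MP} is valid exactly in the following ranges.
\begin{center}
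\begin{tabular}{l|c|c}
local minima & $\nu=2$ & $\nu\ge3$\\ \hline
bounded & $\alpha=1$ & $\alpha=1$\\
$u_*$ of bounded variation, $y_*$ with one-sided limits & $\alpha>\frac{\sqrt5-1}{2}$ & $\alpha>\frac12$
\end{tabular}
\end{center}
In the second row the critical number of derivatives is the golden ratio for index two, and $\nu-\frac12$ for higher index. So the conditions of \cite{LY18} do not extend to these systems under the smoothness assumed there. On the other hand, for such minima index reduction asks for more smoothness than is needed.

The thresholds arise as follows. A change of size $\delta$ in the state changes $y$ by as much as $\delta^\alpha$. The linear effect of this change can be integrated by parts. If $\phi$ and $F$ are of class $C^{1,\beta}$, the nonlinear effect has size $\delta^{\alpha(1+\beta)}$, which is negligible to first order precisely when $\alpha(1+\beta)>1$. The same inequality is familiar from differential equations driven by H\"older signals \cite{Lyons,Davie}, and the exponent $1/2$ plays a similar role for $C^{1,\alpha}$ isometric embeddings \cite{DI}. Our positive result uses the integral of Young \cite{Young}, together with needle variations and a fixed point argument that does not require unique trajectories, in the spirit of the \L ojasiewicz maximum principle \cite{Sus}.

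Section 2 gives the background and formulates the maximum principle. Section 3 states when it holds, and Section 4 constructs the counterexamples. Section 5 combines the two. The main theorem of Section 3 is proved in the Appendix.

\section{Background in Young integration and index reduction}

We write $|\cdot|$ for the Euclidean norm, $\nabla$ for a gradient or Jacobian, and $N_S$ for the limiting normal cone to a set $S$. A function is of class $C^{k,\alpha}$ if its derivatives of order $k$ are locally $\alpha$-H\"older. The letter $c$ denotes positive constants that may change from line to line. For functions on an interval, $[b]_\gamma$ is the $\gamma$-H\"older seminorm, and for $q\ge1$ the $q$-variation is
\[
V_q(a):=\sup_{s_0<\dots<s_k}\Big(\sum_i|a(s_{i+1})-a(s_i)|^q\Big)^{1/q}.
\]
Finite $q$-variation is preserved by products and by increasing $q$. A $1/q$-H\"older function has finite $q$-variation.

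\begin{proposition}{\rm\cite{Young,Lyons,DN}}\label{young}
\begin{itemize}
\item[\rm(i)] If $V_q(a)<\infty$, $[b]_\gamma<\infty$ and $\gamma+1/q>1$, then the Riemann--Stieltjes integral of $a$ against $b$ exists, and
\[
\Big|\int_s^ta\,db\Big|\le c_{q,\gamma}\big(\sup|a|+V_q(a)\big)[b]_\gamma\,|t-s|^\gamma.
\]
If also $V_q(a')<\infty$, then $\int a'\,d(\int a\,db)=\int a'a\,db$. The rule $d(bb')=db\,b'+b\,db'$ holds for H\"older functions of exponent greater than $1/2$.
\item[\rm(ii)] If $Z$ is an $\alpha$-H\"older square matrix function with $\alpha>1/2$, then $Y(t)=I-\int_{t_0}^tY\,dZ$ has a unique $\alpha$-H\"older solution, and each $Y(t)$ is invertible.
\end{itemize}
\end{proposition}

\begin{defn}\label{index}
Let $z_*$ be a bounded admissible process and $\nu\ge2$. Put $h_0:=h$ and $h_{j+1}:=\nabla h_j\,\phi$. The system has Hessenberg index $\nu$ along $z_*$ if $h_0,\dots,h_{\nu-2}$ are $C^1$ functions of $x$ alone, the rows of their Jacobians at $x_*(t_0)$ are linearly independent, and the matrix
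\[
G(t):=C(t)\nabla_y\phi(z_*(t)),\quad\mbox{where}\quad C(t):=\nabla\hat h(x_*(t)),\quad \hat h:=h_{\nu-2},
\]
has an essentially bounded inverse.
\end{defn}

For such a system, a solution of $\dot x=\phi(x,y,u)$ satisfies $h(x(t))\equiv0$ if and only if
\begin{equation}\label{red}
h_0(x(t_0))=\dots=h_{\nu-2}(x(t_0))=0\quad\mbox{and}\quad\nabla\hat h(x)\phi(x,y,u)=0\ \ a.e.
\end{equation}
We write $e_*:=(x_*(t_0),x_*(t_1))$.

\begin{defn}\label{MP}
The maximum principle holds at $z_*$ if there are $\lambda_0\in\{0,1\}$, $\eta\in N_K(\psi(e_*))$, vectors $\zeta_j\in\R^{n_y}$, a continuous function $P$ and a bounded measurable function $\mu$ such that, with
\[
p:=P+C^T\mu,\qquad H(t,z):=\langle p(t),\phi(z)\rangle-\lambda_0F(z),
\]
we have the nontriviality condition $(\lambda_0,\eta)\ne0$, the transversality condition
\begin{equation}\label{trans}
(P(t_0),-P(t_1))=\lambda_0\nabla f(e_*)+\nabla\psi(e_*)^T\eta+\Big(\sum_{j=0}^{\nu-2}\nabla h_j(x_*(t_0))^T\zeta_j,\,0\Big),
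\end{equation}
the Euler adjoint conditions
\begin{eqnarray}
&&P(t)=P(t_0)-\int_{t_0}^t\nabla_xH(s,z_*(s))\,ds-\int_{t_0}^tdC(s)^T\mu(s),\label{adj}\\
&&\nabla_yH(t,z_*(t))=0,\qquad\nabla_uH(t,z_*(t))\in N_U(u_*(t))\quad a.e.,\label{stat}
\end{eqnarray}
and, for almost every $t$, the Weierstrass condition $H(t,x_*(t),y,u)\le H(t,z_*(t))$ for all $(y,u)$ such that
\begin{equation}\label{comp}
\begin{array}{l}
u\in U,\qquad |(y,u)-(y_*(t),u_*(t))|<R(t),\\[2pt]
C(t)\phi(x_*(t),y,u)=0,\qquad\det\big(C(t)\nabla_y\phi(x_*(t),y,u)\big)\ne0.
\end{array}
\end{equation}
The last term of (\ref{adj}) means $\int\dot C^T\mu\,ds$ if $C$ is Lipschitz, and a Riemann--Stieltjes integral otherwise.
\end{defn}

For smooth data these are the usual conditions for the reduced system (\ref{red}). If $\nu=2$, $C$ is Lipschitz and $\mu$ is absolutely continuous, then (\ref{adj}) reads $\dot p=-\nabla_xH+\nabla h^T\dot\mu$. This is the adjoint equation of \cite[Theorem 5.1]{LY18} with the multiplier $\lambda_h=\dot\mu$.

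\section{Optimal control problems with H\"older continuous Jacobians}

Our positive result allows different exponents for the constraint and for the other data. Its proof is in the Appendix.

\begin{thm}\label{main}
Let $z_*$ be a bounded local minimum of radius $R(\cdot)$ for $(P)$, along which the system has Hessenberg index $\nu$. Suppose that $\hat h\in C^{1,\alpha}$ and $\phi,F\in C^{1,\beta}$, where $\alpha,\beta\in(0,1]$ and
\begin{equation}\label{ab}
\alpha(1+\beta)>1.
\end{equation}
If $\alpha<1$, suppose also that $t\mapsto\nabla_y(\phi,F)(z_*(t))$ agrees almost everywhere with a function of finite $q$-variation, where
\begin{equation}\label{aq}
\alpha+1/q>1.
\end{equation}
Then the maximum principle holds at $z_*$, and $P$ is $\alpha$-H\"older.
\end{thm}

For the processes usually met in applications, the second hypothesis follows from the first.

\begin{corollary}\label{BV}
In Theorem \ref{main}, the hypothesis on the $q$-variation holds automatically if $u_*$ has bounded variation and $y_*$ has one-sided limits at every point.
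\end{corollary}

\begin{proof}
Change $y_*,u_*$ on a countable set so that they are right continuous, and left continuous at $t_1$. Then $\nabla\hat h(x_*(t))\phi(z_*(t))=0$ and $|G(t)^{-1}|\le c$ for every $t$. Subtracting the equations at $s$ and $t$ gives
\[
|y_*(s)-y_*(t)|\le c\big(|s-t|^\alpha+|u_*(s)-u_*(t)|+|y_*(s)-y_*(t)|^{1+\beta}\big).
\]
Since $y_*$ has one-sided limits, there is a finite partition on whose open intervals its oscillation is so small that the last term can be absorbed on the left. Hence $z_*$ has finite $1/\alpha$-variation, and $\nabla_y(\phi,F)(z_*(\cdot))$ has finite $q$-variation with $q=1/(\alpha\beta)$. For this $q$, (\ref{aq}) is (\ref{ab}).
\end{proof}

\section{Optimal control problems without multipliers}

In this section we show that the exponents in (\ref{ab}) and (\ref{aq}) cannot be improved. Put $r:=\nu-1$, $\ell_k:=2^{-k}$ and $[t_0,t_1]=[0,1]$. In both examples $y$ and $u$ are scalar, and the system contains
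\begin{equation}\label{chain}
\dot\tau=1,\qquad\dot w_j=w_{j+1}\ \ (1\le j<r),\qquad\dot w_r=y,\qquad0=w_1-g(\tau,v),
\end{equation}
where $v$ is a further state variable. About the last integral in (\ref{adj}) we use only that constant entries of $C$ contribute nothing. So the results do not depend on how that integral is interpreted.

\begin{proposition}\label{sum}
Let $0<\alpha\le1$ and let $g_k\in C^\infty(\R^2)$, $k\ge0$, satisfy $|D^jg_k|\le c\,\ell_k^{r+\alpha-j}$ for $0\le j\le r+1$. Suppose that no point lies in more than four of their supports. Then $g=\sum g_k$ is of class $C^{r,\alpha}$ and may be differentiated termwise $r$ times.
\end{proposition}

\begin{proof}
The series of derivatives of order at most $r$ converge uniformly. For $a,a'\in\R^2$,
\[
|D^rg_k(a)-D^rg_k(a')|\le c\min\{\ell_k^\alpha,\ \ell_k^{\alpha-1}|a-a'|\}\le c|a-a'|^\alpha,
\]
and at most eight of these differences are nonzero.
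\end{proof}

\begin{thm}\label{ex1}
Let $\nu\ge2$, $\alpha,\beta\in(0,1]$ and $\alpha(1+\beta)\le1$. There is a problem $(P)$ of Hessenberg index $\nu$ with affine $\phi$, free right end point, $U=[-1,1]$, $f=0$,
\[
h\in C^{\nu-1,\alpha},\qquad F=24|y|^{1+\beta}-v,
\]
whose unique global minimum has $y_*=u_*=0$ and does not satisfy the maximum principle.
\end{thm}

\begin{proof}
Complete (\ref{chain}) by $v=v_1$ and
\[
\dot v_j=v_{j+1}\ \ (1\le j<r),\qquad\dot v_r=u,\qquad\tau(0)=v_1(0)=\dots=v_r(0)=0.
\]
Let $\chi\ge0$ be smooth, equal to $1$ on $\{\frac12\le|v|\le1\}$ and supported in $\{\frac14\le|v|\le2\}$. Put $M:=12r$ and
\[
g(\tau,v):=\sum_{k\ge0}\ell_k^{r+\alpha}\,\chi(v/\ell_k)\,\sin^2(\pi M\tau/\ell_k).
\]
By Proposition \ref{sum}, $g\in C^{r,\alpha}$, and its derivatives of order at most $r$ vanish where $v=0$. For $j<r$, the function $h_j-w_{j+1}$ is a linear combination of derivatives of $g$ of order at most $j$, with coefficients polynomial in $v_2,\dots,v_{j+1}$. Hence the index is $\nu$, with $G=1$ and $\hat h\in C^{1,\alpha}$. Let $z_*$ be the process with $\tau=t$ and all other components zero.

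We claim that every admissible process satisfies
\begin{equation}\label{key}
\int_0^1|v|\,dt\le12\int_0^1|y|^{1+\beta}dt.
\end{equation}
The function $\rho(t):=|v(t)|$ is $1$-Lipschitz and vanishes at $0$. Fix $t$ with $\rho=\rho(t)>0$, and let $I_t:=[t-\rho/2,t]\subseteq[0,1]$. On $I_t$ we have $\rho/2\le|v|\le3\rho/2$. So only terms with $\ell_k\le6\rho$ contribute there to $w_1(s)=g(s,v(s))$.

Let $\ell$ be the largest integer power of $2$ not exceeding $6\rho$. Since $r\ell/M\le\rho/2$, the interval $I_t$ contains at least $r$ points of each of the sets $(\ell/M)\mathbb Z$ and $(\ell/M)(\mathbb Z+\frac13)$. At points of the first set, $w_1=0$. At a point $s$ of the second set, every contributing factor $\sin^2$ equals $3/4$, because $\sin^2(2^i\pi/3)=3/4$ for all integers $i\ge0$. Choosing $k$ with $\ell_k/2\le|v(s)|\le\ell_k$, we get $w_1(s)\ge\frac34(\rho/2)^{r+\alpha}$.

By Rolle's theorem each of $w_1,\dots,w_r$ has a zero in $I_t$. Therefore
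\[
\tfrac34(\rho/2)^{r+\alpha}\le\max_{I_t}|w_1|\le(\rho/2)^{r-1}\int_{I_t}|y|\,ds.
\]
Jensen's inequality and $\alpha(1+\beta)\le1$ now give
\[
\frac2{\rho(t)}\int_{I_t}|y|^{1+\beta}ds\ge\frac9{16}\Big(\frac{\rho(t)}2\Big)^{\alpha(1+\beta)}\ge\frac{\rho(t)}4.
\]
Integrate over $\{t:\rho(t)>0\}$ and exchange the integrals. If $s\in I_t$, then $s\le t\le s+\rho(s)$ and $2/\rho(t)\le3/\rho(s)$. So the integral of the left side is at most $3\int_0^1|y|^{1+\beta}ds$, which proves (\ref{key}). Thus $J\ge\int_0^1|v|\,dt$, and $z_*$ is the unique global minimum.

Suppose that (\ref{trans})--(\ref{stat}) hold. Along $z_*$, $\nabla h_j$ is the coordinate vector of $w_{j+1}$. In particular $C$ is constant, and the $\tau$ and $v_j$ components of $p$ and $P$ agree. Since $u_*$ is interior to $U$, we obtain
\[
P_{v_r}=0,\qquad\dot P_{v_{j+1}}=-P_{v_j}\ \ (1\le j<r),\qquad\dot P_{v_1}=-\lambda_0,\qquad\dot P_\tau=0.
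\]
Hence all $P_{v_j}$ vanish and $\lambda_0=0$. As $P(1)=0$, also $P_\tau=0$. The transversality condition at $0$ then gives $\eta=(P_\tau,P_{v_1},\dots,P_{v_r})(0)=0$, so nontriviality fails.
\end{proof}

The undifferentiated Euler equations of \cite[Theorem 5.1]{LY18} fail here as well. They have constant coefficients, so $p$ and $\lambda_h$ may even be allowed to be distributions. As above, they force $p_{v_j}=0$ and $\lambda_0=0$. They also force $p_{w_r}=\dots=p_{w_1}=\lambda_h=0$. Only the constant $p_\tau$ remains, and it vanishes by transversality.

Nor can another condition based on derivatives along $z_*$ help. Replacing $g$ by $0$ leaves all derivatives of $h$ of order at most $\nu-1$ along $z_*$ unchanged. It yields a convex problem with affine constraints in which every small positive constant control lowers the cost to first order.

In the next example the control is continuous but oscillates, and the failure occurs for every $\alpha<1$.

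\begin{thm}\label{ex2}
Let $\nu\ge2$, $\alpha,b\in(0,1]$ and $\alpha(1+b)<1$. There is a problem $(P)$ of Hessenberg index $\nu$ with affine $\phi$, no endpoint constraints, $U=\R$, $f=0$,
\[
h\in C^{\nu-1,\alpha},\qquad F=uy+\frac b{1+b}|u|^{(1+b)/b}+\kappa(v^2-v)\quad(\kappa>0),
\]
that has a global minimum at which $y_*$ is $\alpha$-H\"older, $u_*$ is $\alpha b$-H\"older, and the maximum principle fails.
\end{thm}

\begin{proof}
Complete (\ref{chain}) by $\dot v=0$. For each $k\ge3$ choose $N_k:=\lceil2^k/k^2\rceil$ intervals of length $\ell_k$ in $[0,1]$, all with disjoint interiors. This is possible since $\sum_{k\ge3}(k^{-2}+2^{-k})<1$.

Fix a nonzero $\varphi\in C_c^\infty((0,1))$. Let $\varphi_k$ be the $1$-periodic function that equals $\ell_k^{r+\alpha}\varphi((\tau-a)/\ell_k)$ on each chosen interval $[a,a+\ell_k]$ and vanishes elsewhere in $[0,1]$. Take $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put
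\[
g(\tau,v):=\sum_{k\ge3}\chi(v/\ell_k)\,\varphi_k(\tau).
\]
By Proposition \ref{sum}, $g\in C^{r,\alpha}$. We have $h_j=w_{j+1}-\partial_\tau^jg$ for $j<r$, so the index is $\nu$.

Along an admissible process $v$ is constant and $y=\partial_\tau^rg(\tau,v)$. By periodicity and the disjointness of the supports,
\[
\int_0^1|y|^{1+b}dt=\sum_{k\ge3}\chi(v/\ell_k)^{1+b}m_k,\qquad m_k:=\int_0^1|\varphi_k^{(r)}|^{1+b}dt.
\]
Here $m_k\ge c\,k^{-2}\ell_k^{\alpha(1+b)}\ge c_1\ell_k$ for some $c_1>0$, because $\alpha(1+b)<1$. Put $\kappa:=c_1/16$ and $J_*:=-\frac1{1+b}\sum m_k$.

The minimum over $u$ of the first two terms of $F$ is $-|y|^{1+b}/(1+b)$, attained at $u=-{\rm sgn}(y)|y|^b$. Therefore
\[
J-J_*\ge\frac12\sum_{k\ge3,\ \ell_k\le|v|}m_k+\kappa(v^2-v).
\]
For $v\notin(0,1)$ the right side is nonnegative. For $v\in(0,1)$ there is $k\ge3$ with $v/8\le\ell_k\le v$, so the right side is at least $c_1v/16-\kappa v=0$. Thus the process with
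\[
\tau=t,\qquad v=0,\qquad y_*=\partial_\tau^rg(t,0),\qquad u_*=-{\rm sgn}(y_*)|y_*|^b,
\]
whose cost is $J_*$, is a global minimum. It has the stated regularity.

Suppose the maximum principle holds. There are no endpoint constraints, so $\lambda_0=1$. Since $\chi'(0)=0$, the $v$ component of every $\nabla h_j$, $j<r$, vanishes along $z_*$. Hence (\ref{trans}) gives $P_v(0)=P_v(1)=0$, whereas (\ref{adj}) gives $P_v(1)-P_v(0)=-\kappa$. This is a contradiction.
\end{proof}

\section{Discussion of smoothness assumptions}

We now place $\phi,h,F$ in a single H\"older class and derive the thresholds announced in the introduction.

\begin{thm}\label{sharp}
Let $\nu\ge2$ and $0<\alpha\le1$. Consider all problems $(P)$ with $\phi,h,F\in C^{\nu-1,\alpha}$, and all their bounded local minima of radius $R(\cdot)$ along which the system has Hessenberg index $\nu$.
\begin{itemize}
\item[\rm(i)] The maximum principle holds at all these minima if and only if $\alpha=1$. The same is true if only global minima with continuous $(y_*,u_*)$ are considered.
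\item[\rm(ii)] It holds at all those minima for which $u_*$ has bounded variation and $y_*$ has one-sided limits if and only if
\[
\alpha>\frac{\sqrt5-1}2\quad(\nu=2),\qquad\qquad\alpha>\frac12\quad(\nu\ge3).
\]
\end{itemize}
\end{thm}

\begin{proof}
By induction $h_j\in C^{\nu-1-j,\alpha}$, so $\hat h\in C^{1,\alpha}$. Also $\phi,F\in C^{1,\beta}$ with $\beta=\alpha$ if $\nu=2$, and with $\beta=1$ if $\nu\ge3$.

(i) For $\alpha=1$ apply Theorem \ref{main}. For $\alpha<1$ apply Theorem \ref{ex2} with $b=1/(2N-1)$ and $N$ a large integer. Then $F$ is a polynomial.

(ii) With the above $\beta$, the stated inequalities are (\ref{ab}). If it holds, apply Corollary \ref{BV}. Otherwise apply Theorem \ref{ex1}. Its running cost is of class $C^{1,\alpha}$ if $\nu=2$ and is a polynomial if $\nu\ge3$.
\end{proof}

Theorem \ref{ex2} also shows that (\ref{aq}) is sharp up to the borderline case. Let $1/2<\alpha<1$ and $\alpha+1/q<1$, and take $b=1/(\alpha q)$. Then (\ref{ab}) holds with $\beta=1$ and $\nabla_yF=u_*$ has finite $q$-variation, yet the maximum principle fails. We do not settle the case $\alpha+1/q=1$. Nor do we treat the Lipschitz endpoint costs and general closed endpoint sets allowed in \cite{LY18}.

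In both examples $\nabla h\ne0$. So the no nonzero abnormal multiplier constraint qualification (NNAMCQ) holds, and the perturbed constraint mapping is calm. For a finite constant radius, the WBCQ is the only hypothesis of \cite[Theorem 5.1]{LY18} that fails. In particular the NNAMCQ does not imply the WBCQ, which must therefore be added as a hypothesis to item (iv) of Propositions 6.1 and 6.2 in the arXiv version of \cite{LY18}.

\section*{Appendix: Proof of Theorem \ref{main}}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{proposition}{0}

We may assume that $F=0$. Indeed, add a state $x^0$ with $\dot x^0=F$ and replace the cost by $f+x^0(t_1)-x^0(t_0)$. The hypotheses are preserved. For the new problem, (\ref{trans}) and (\ref{adj}) show that the new components of $P$ and $p$ equal $-\lambda_0$, which gives the conditions for the original problem.

Define the bounded matrix functions
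\[
A:=\nabla_x\phi(z_*),\qquad B:=\nabla_y\phi(z_*),\qquad\Pi:=BG^{-1},\qquad Q:=I-\Pi C.
\]
Then $QB=0$. Since $x_*$ is Lipschitz, $C$ is $\alpha$-H\"older, and $\alpha>1/2$ by (\ref{ab}).

If $\alpha<1$, we take the representative of $B$ with finite $q$-variation that is right continuous, and left continuous at $t_1$. Then $G^{-1}$ is bounded everywhere. Since $2\alpha>1$, we may assume $q\ge1/\alpha$ without losing (\ref{aq}). Then $G$, $G^{-1}$ and $\Pi$ have finite $q$-variation. If $\alpha=1$, all integrators below are Lipschitz and the integrals are Lebesgue integrals.

By Proposition \ref{young}, the equations
\[
Z(t):=\int_{t_0}^tQA\,ds-\int_{t_0}^t\Pi\,dC,\qquad Y(t)=I-\int_{t_0}^tY\,dZ
\]
define $\alpha$-H\"older functions, with $Y(t)$ invertible. For any vector $P_0$ put
\begin{equation}\label{Pdef}
P:=Y^TP_0,\qquad\mu:=-\Pi^TP,\qquad p=P+C^T\mu=Q^TP.
\end{equation}
Then $dP=-dZ^TP=-A^Tp\,dt-dC^T\mu$ and $B^Tp=0$. So (\ref{adj}) and the first part of (\ref{stat}) hold, and it remains to choose $P_0$. The following estimate replaces the missing second derivative of $\hat h$.

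\begin{proposition}\label{lin}
For each $L>0$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$ and the following property. Let $x$ be $L$-Lipschitz on $[t_0,T]\subseteq[t_0,t_1]$, with $\hat h(x(\cdot))$ constant. Put $\xi:=x-x_*$, and suppose $\delta:=\max_{[t_0,T]}|\xi|\le1$. Then for $t\in[t_0,T]$,
\[
\Big|Y(t)\xi(t)-\xi(t_0)-\int_{t_0}^tYQ(\dot\xi-A\xi)\,ds\Big|\le\delta\,\omega(\delta).
\]
\end{proposition}

\begin{proof}
Put $\sigma:=C\xi$. By the product rule and $I=Q+\Pi C$,
\[
d(Y\xi)=Y\dot\xi\,dt-YQA\xi\,dt+Y\Pi\,dC\,\xi=YQ(\dot\xi-A\xi)\,dt+Y\Pi\,d\sigma.
\]
So we must estimate $\int Y\Pi\,d\sigma$. We claim that
\begin{equation}\label{osc}
|\sigma(t)-\sigma(s)|\le c\,\delta\,\min\{|t-s|,\delta\}^\alpha.
\end{equation}
By Taylor's formula, $\sigma$ differs by at most $c\delta^{1+\alpha}$ from the constant $\hat h(x)-\hat h(x_*)$. This proves (\ref{osc}) for $|t-s|\ge\delta$.

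Since $\hat h$ is constant along both arcs, Taylor's formula also gives
\[
|\nabla\hat h(x(s))(x(t)-x(s))|+|C(s)(x_*(t)-x_*(s))|\le c|t-s|^{1+\alpha}.
\]
Moreover $|\nabla\hat h(x(s))-C(s)|\le c\delta^\alpha$. Hence
\begin{eqnarray*}
|\sigma(t)-\sigma(s)|&\le&|(C(t)-C(s))\xi(t)|+|C(s)(\xi(t)-\xi(s))|\\
&\le&c\big(\delta|t-s|^\alpha+\delta^\alpha|t-s|+|t-s|^{1+\alpha}\big),
\end{eqnarray*}
which proves (\ref{osc}) for $|t-s|\le\delta$.

If $\alpha<1$, choose $\gamma$ with $1-1/q<\gamma<\alpha$. By (\ref{osc}), $[\sigma]_\gamma\le c\delta^{1+\alpha-\gamma}$. Proposition \ref{young}(i) gives the assertion with $\omega(\delta)=c\delta^{\alpha-\gamma}$.

If $\alpha=1$, then (\ref{osc}) gives $|\dot\sigma|\le c\delta$ and $|\sigma-\sigma(t_0)|\le c\delta^2$. Write $Y\Pi=(Y\Pi-W)+W$ with $W$ of class $C^1$, and integrate the second term by parts. The assertion follows with $\omega(\delta)=c\inf_W(\|Y\Pi-W\|_{L^1}+\delta\|W\|_{C^1})$.
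\end{proof}

{\bf Step 1: variations.} Let $\mathcal T$ be the set of Lebesgue points of $(y_*,u_*,\dot x_*,\arctan R)$ in $(t_0,t_1)$ at which $\dot x_*=\phi(z_*)$ and $C\dot x_*=0$. It has full measure. Call $(t,y,u)$ a needle if $t\in\mathcal T$ and (\ref{comp}) holds. Fix needles $(\tau_i,y_i,u_i)$, $1\le i\le N$, and put
\[
\Delta_i:=\phi(x_*(\tau_i),y_i,u_i)-\dot x_*(\tau_i),\qquad\mbox{so that}\quad C(\tau_i)\Delta_i=0.
\]

For a small $\delta_0>0$, almost every $t$ and $|x-x_*(t)|\le\delta_0$, the map
\[
y\mapsto y-G(t)^{-1}\nabla\hat h(x)\phi(x,y,u_*(t))
\]
is $\frac12$-Lipschitz on a ball about $y_*(t)$ of radius independent of $(t,x)$. It moves the center by at most $c|x-x_*(t)|^\alpha$. So it has a fixed point $\mathcal Y(t,x)$, measurable in $t$ and continuous in $x$, with
\begin{equation}\label{yest}
\nabla\hat h(x)\phi(x,\mathcal Y(t,x),u_*(t))=0,\qquad|\mathcal Y(t,x)-y_*(t)|\le c|x-x_*(t)|^\alpha.
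\end{equation}
Likewise, after decreasing $\delta_0$, there are continuous functions $\mathcal Y_i$ on $\{|x-x_*(\tau_i)|\le2\delta_0\}$ with $\mathcal Y_i(x_*(\tau_i))=y_i$ and $\nabla\hat h(x)\phi(x,\mathcal Y_i(x),u_i)=0$.

For a small $\rho>0$, the set
\[
E_i:=\{t:\ |(y_i,u_i)-(y_*(t),u_*(t))|+\rho\le R(t)\}
\]
has density one at $\tau_i$. Let $D$ be the set of $a=(a_0,a_1,\dots,a_N)\in\R^{n_x}\times[0,1]^N$ with $|a_0|\le1$. For small $\varepsilon>0$ and $a\in D$, the sets
\[
I_i:=E_i\cap[\tau_i+i\varepsilon,\ \tau_i+(i+a_i)\varepsilon)
\]
are disjoint and have measure $\varepsilon a_i+o(\varepsilon)$. For $|x-x_*(t)|\le\delta_0$ define
\[
\Phi(t,x,a):=\begin{cases}\phi(x,\mathcal Y_i(x),u_i),&t\in I_i,\\ \phi(x,\mathcal Y(t,x),u_*(t)),&t\notin\bigcup_iI_i.\end{cases}
\]
Extend $\Phi$ to all $x$ by first projecting $x$ onto that ball. Then $|\Phi|\le L$ with $L$ independent of $\varepsilon$ and $a$.

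\medskip
{\bf Step 2: expansion of the end points.} Let $x$ be any solution of
\begin{equation}\label{ode}
x(t)=x_*(t_0)+\varepsilon a_0+\int_{t_0}^t\Phi(s,x(s),a)\,ds,
\end{equation}
and put $\xi=x-x_*$. All estimates below are uniform in $a\in D$ and in the choice of solution.

As long as $|\xi|\le\delta_0$, the definition of $\Phi$ supplies $(y,u)$ with $\dot x=\phi(x,y,u)$, and $\hat h(x(\cdot))$ is constant. Outside $\bigcup I_i$, the identity $QB=0$, Taylor's formula and (\ref{yest}) give
\begin{equation}\label{rem}
|Q(\dot\xi-A\xi)|=|Q(\dot\xi-A\xi-B(y-y_*))|\le c|\xi|^{\alpha(1+\beta)}.
\end{equation}
On $\bigcup I_i$ the left side is bounded. By Proposition \ref{lin}, the continuous function $\delta=\delta(T):=\max_{[t_0,T]}|\xi|$ therefore satisfies
\[
\delta\le c\varepsilon+c\,\delta\big(\delta^{\alpha(1+\beta)-1}+\omega(\delta)\big)\qquad\mbox{while }\delta\le\delta_0.
\]
By (\ref{ab}), the last term is at most $\delta/2$ when $\delta\le\delta_1$, for some $\delta_1\in(0,\delta_0]$ independent of $\varepsilon$. Since $\delta(t_0)\le\varepsilon$, for small $\varepsilon$ the function $\delta$ never reaches $\delta_1$. Thus $\|\xi\|_\infty=O(\varepsilon)$ on all of $[t_0,t_1]$.

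It follows that $|y-y_*|+|\dot\xi|=O(\varepsilon^\alpha)$ outside $\bigcup I_i$, and that $|y-y_i|\le\rho$ on $I_i$. So for small $\varepsilon$ the triple $(x,y,u)$ meets the three restrictions in the definition of a local minimum of radius $R(\cdot)$.

On $I_i$ we have $\dot\xi(t)=\Delta_i+\dot x_*(\tau_i)-\dot x_*(t)+o(1)$ and $Q(t)\Delta_i=\Delta_i-\Pi(t)C(t)\Delta_i=\Delta_i+o(1)$. As $\tau_i$ is a Lebesgue point of $\dot x_*$,
\[
\int_{I_i}YQ(\dot\xi-A\xi)\,ds=\varepsilon a_iY(\tau_i)\Delta_i+o(\varepsilon).
\]
Together with (\ref{rem}) and Proposition \ref{lin}, this gives
\begin{equation}\label{exp}
(x(t_0),x(t_1))=e_*+\varepsilon\mathcal La+o(\varepsilon),
\end{equation}
where $\mathcal La:=\big(a_0,\ Y(t_1)^{-1}(a_0+\sum_ia_iY(\tau_i)\Delta_i)\big)$.

\medskip
{\bf Step 3: separation.} For $e=(e_0,e_1)$ put
\[
\Psi(e):=\big(f(e)-f(e_*),\ \psi(e)-\psi(e_*),\ h_0(e_0),\dots,h_{\nu-2}(e_0)\big).
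\]
Let $\mathcal K:=(-\infty,0)\times(K-\psi(e_*))\times\{0\}$ and $\Lambda:=\nabla\Psi(e_*)\mathcal L$. By (\ref{red}) and optimality, for small $\varepsilon$ no solution of (\ref{ode}) has $\Psi(x(t_0),x(t_1))\in\mathcal K$.

We claim that $0$ is not an interior point of the convex set $\Lambda D-\mathcal K$. Otherwise this set contains a simplex $\Theta$ with $0$ in its interior. Representing the vertices and interpolating, we obtain affine maps $a:\Theta\to D$ and $k:\Theta\to\mathcal K$ with $\theta=\Lambda a(\theta)-k(\theta)$.

Let $\mathcal X$ be the set of $L$-Lipschitz arcs with $|x(t_0)-x_*(t_0)|\le1$. It is convex, and compact in the uniform norm. Map $(\theta,x)\in\Theta\times\mathcal X$ to the pair whose first entry is the projection onto $\Theta$ of
\begin{equation}\label{proj}
\theta+k(\theta)-\varepsilon^{-1}\Psi(x(t_0),x(t_1)),
\end{equation}
and whose second entry is the right side of (\ref{ode}) with $a=a(\theta)$. This self-map of $\Theta\times\mathcal X$ is continuous by dominated convergence. By Schauder's theorem it has a fixed point $(\theta,x)$.

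Then $x$ solves (\ref{ode}), so by (\ref{exp}) the vector (\ref{proj}) is $o(1)$. For small $\varepsilon$ it lies in $\Theta$, and hence it equals $\theta$. This means that $\Psi(x(t_0),x(t_1))=\varepsilon k(\theta)\in\mathcal K$, a contradiction. The claim is proved.

Consequently there is a unit vector $\pi=(\lambda_0,\eta,\zeta_0,\dots,\zeta_{\nu-2})$ with $\langle\pi,\Lambda a\rangle\ge\langle\pi,k\rangle$ for all $a\in D$ and $k\in\mathcal K$. Taking $a=0$ gives $\lambda_0\ge0$ and $\eta\in N_K(\psi(e_*))$. Write $\nabla\Psi(e_*)^T\pi=(d_0,d_1)$, and choose $P_0$ in (\ref{Pdef}) so that $P(t_1)=-d_1$. Letting $k\to0$, we obtain
\[
0\le\langle\pi,\Lambda a\rangle=\langle d_0-P(t_0),a_0\rangle-\sum_{i=1}^Na_i\langle P(\tau_i),\Delta_i\rangle\qquad\forall a\in D.
\]
Hence $P(t_0)=d_0$, which gives (\ref{trans}), and $\langle P(\tau_i),\Delta_i\rangle\le0$ for every $i$.

\medskip
{\bf Step 4: conclusion.} The function $P$ depends linearly on $\pi$, by a rule that does not involve the needles. For each finite family of needles, the unit vectors $\pi$ with the properties just obtained form a nonempty compact set. By the finite intersection property, one $\pi$ serves for all needles. For a needle at time $t$ we have $C(t)\Delta=0$, so $\langle p(t),\Delta\rangle=\langle P(t),\Delta\rangle\le0$. This is the Weierstrass condition.

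For almost every $t$, the implicit function theorem gives a $C^1$ function $y(u)$ near $u_*(t)$ with $y(u_*(t))=y_*(t)$, such that $(y(u),u)$ satisfies (\ref{comp}) whenever $u\in U$. So $u_*(t)$ is a local maximizer of $H(t,x_*(t),y(u),u)$ on $U$. Since $\nabla_yH(t,z_*(t))=0$, the second part of (\ref{stat}) follows.

Finally, suppose $(\lambda_0,\eta)=0$. Then $P(t_1)=0$, so $P\equiv0$ and $\sum_j\nabla h_j(x_*(t_0))^T\zeta_j=0$. Linear independence gives $\pi=0$, which is impossible. Thus $(\lambda_0,\eta)\ne0$, and after scaling $\lambda_0\in\{0,1\}$. \hfill$\blacksquare$

\end{document}
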